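# When Is a Frontier-to-Root Lexical-Functional Grammar Structurally Context-Free?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A frontier-to-root lexical-functional grammar accepts those derivation trees of an underlying context-free grammar whose functional trees are well-formed. In this paper, we ask whether one can decide if the accepted trees have the same skeletons as the derivation trees of some context-free grammar. We take the underlying grammar to be reversible, and we impose the well-formedness conditions of Kaplan and Bresnan on the unified functional tree, with all values atomic. If only uniqueness is imposed, the problem is EXPTIME-complete. If completeness or coherency is imposed, it is undecidable. In the latter case the emptiness problem remains decidable, but it is Ackermann-complete.

## 1 Introduction

In 1982, R. M. Kaplan and J. Bresnan introduced lexical-functional grammars (LFGs), in which the derivations of a context-free grammar (CFG) are filtered by three conditions called uniqueness, completeness and coherency [7]. Emptiness is undecidable for LFGs; see T. Nishino [10]. In 1990, Nishino defined the subclass of frontier-to-root LFGs (FRLFGs) [11]. In 1992, N. Shimizu, T. Nishino and S. Hitotsumatsu [18] gave a learning algorithm for FRLFGs, based on Y. Sakakibara's algorithm for learning reversible CFGs from skeletons [12].

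Sakakibara's algorithm expects the skeletons of a CFG. The skeletons of the *grammatical* sentences of an FRLFG need not be of this kind, because the filter may remove a non-regular set of trees. Can we tell from the grammar whether this happens? We call an FRLFG *structurally context-free* if it does not. Under the definitions of Section 3, we show that the answer depends on which conditions are imposed.

* With uniqueness alone, structural context-freeness is EXPTIME-complete (Theorem 1).
* With completeness or coherency, emptiness is Ackermann-complete (Theorem 2) and structural context-freeness is undecidable (Theorem 3).

The closest work on LFGs is that of H. Seki et al. [17]. They related LFGs without structure sharing to top-down tree transducers, through the consistency of their equations. J. Wedekind and R. M. Kaplan [20] obtained a tractable class by restrictions that include a bound on the number of nodes contributing to one functional structure. FRLFGs have no such bound. We know of no earlier study of structural context-freeness for these grammars, or of the effect of completeness and coherency on their emptiness problem.

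Regularity is decidable for tree automata with comparisons between brothers [1]. It is also decidable for homomorphic images of regular tree languages [6], where it is EXPTIME-complete [3]. Those results concern equalities between subtrees, whereas uniqueness asks partial structures built at arbitrarily distant nodes to be compatible. For ranges of top-down tree transducers, regularity is undecidable [5]. Theorem 1 escapes this because a reversible grammar reveals its derivation in the skeleton.

Two of our tools are borrowed. Lemma 1 adapts the subset construction for alternating tree automata [2]. Lemma 4 follows the method of A. Urquhart [19] and of R. Lazić and S. Schmitz [8] for systems with a contraction rule, whose role is played here by unification.

## 2 Basic Definitions

For regular tree languages, including the Myhill–Nerode theorem and the pumping lemma, see [2]. The *skeleton* $s(t)$ of a tree $t$ is obtained by relabeling all internal nodes with one symbol $\sigma$. The set of complete derivation trees of a CFG $Gr$ is denoted by $D(Gr)$. A set of skeletons of derivation trees has the form $s(D(Gr))$ iff it is regular.

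A CFG is *reversible* if no two productions have the same right-hand side, and if the presence of both $A\to\alpha B\beta$ and $A\to\alpha C\beta$, for nonterminals $B$ and $C$, implies $B=C$. The labels of a derivation tree can then be recovered from the leaves upward, so $s$ is injective on $D(Gr)$.

**Definition 1** A *structure* over an alphabet $\Gamma$ is a finite, nonempty, prefix-closed set $\Phi\subseteq\Gamma^*$. Its *height* is the length of its longest word. An *automaton* has a finite state set $Q$, a set of initial states, and transitions $(q,\mu)$, where $\mu$ is a partial map from $\Gamma$ to $Q$. A *run* on $\Phi$ is a map $\rho:\Phi\to Q$ such that $(\rho(p),\ \gamma\mapsto\rho(p\gamma))$ is a transition for every $p\in\Phi$. It is *accepting* if $\rho(\varepsilon)$ is initial.

These are ordinary finite tree automata, so the Boolean operations are effective. An automaton has at most $(|Q|+1)^{|\Gamma|+1}$ transitions. Hence exponentially many states give exponential size.

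Let $F_0(x)=x+1$, $F_{i+1}(x)=F_i^{x+1}(x)$ and $F_\omega(x)=F_{x+1}(x)$. An *Ackermannian bound* is a function $F_\omega(g(m))$ with $g$ primitive recursive. An elementary function of such a bound is dominated by another such bound. The class ACK consists of the problems decidable within an Ackermannian time bound, and no ACK-hard problem is primitive recursive [13].

A sequence $x_0,x_1,\ldots$ in an ordered set is *bad* if $x_i\not\le x_j$ whenever $i<j$.

**Fact 1** [4, 13] Fix an increasing primitive recursive function $f$. Consider bad sequences in the disjoint union of $r$ copies of $\mathbb N^n$ in which every component of $x_i$ is less than $f(i+m)$. Their length has an Ackermannian bound in $r+n+m$.

**Definition 2** A *lossy counter machine* has finitely many states, finitely many counters, and instructions $(p,op,q)$. Such an instruction allows a step $(p,u)\to(q,u')$, where $u,u'$ are vectors over $\mathbb N$ and

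* $u'\le u+e_j$, if $op$ is inc $j$;
* $u'\le u-e_j$, if $op$ is dec $j$;
* $u'\le u$ and $u'(j)=0$, if $op$ is zero $j$.

Here $e_j$ is the $j$-th unit vector. Runs start at $(q_0,0)$. The machine is *bounded* if it has finitely many reachable configurations.

A run is *thrifty* if $u'$ is as large as possible in every step. By induction, every run is dominated componentwise by a thrifty run with the same instructions.

**Fact 2** For lossy counter machines, reachability of a given state is ACK-hard [14, 13]. Boundedness is undecidable [9], and is $\Sigma^0_1$-complete [15].

**Fact 3** [16] Given any number of finite automata on binary trees, it is EXPTIME-hard to decide whether they accept a common tree.

## 3 Frontier-to-Root Lexical-Functional Grammars

We recall the rule format of [18].

**Definition 3** An *FRLFG* $G$ has nonterminals $NA$, terminals $TA$, a start symbol $S$, disjoint finite sets $FN$ of function names and $FV$ of function values, and rules
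$$A\to(B_1,E_1)\cdots(B_k,E_k),\qquad k\ge1 .$$

1. If $B_i\in NA$, then $E_i$ is one assignment $(\uparrow w):=\downarrow$.
2. If $B_i\in TA\cup\{\varepsilon\}$, then $E_i$ is a nonempty set of assignments $(\uparrow w):=V$ with $V\in FV$.

In both cases $w\in FN^*$ and $|w|\le2$. If $k\ge2$, then every $E_i$ is a singleton, some $B_i$ is a nonterminal, and no $B_i$ is $\varepsilon$.

Erasing the assignments gives the *underlying CFG* $Gr$, whose derivation trees are called *c-trees*. Distinct rules must give distinct productions, and $Gr$ must be cycle-free and reversible. In [18], further productions $S\to a$ are tolerated. They do no harm if $S$ occurs in no right-hand side, since we use reversibility only through the injectivity of $s$.

In the grammars we construct, every rule begins with a terminal that occurs in no other rule. We write this terminal as $\bullet$. Such grammars meet all the requirements on $Gr$.

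**Definition 4** Let $\Gamma=FN\cup FV$. The root of a c-tree $t$ has *address* $\varepsilon$. If a node has address $p$, then a child annotated with $(\uparrow w):=\downarrow$ has address $pw$, and a child annotated with $(\uparrow w):=V$ contributes the word $pwV$. The structure $\Phi(t)$ consists of all prefixes of contributed words.

Thus $\Phi(t)$ is the \$-free f-tree of [18] after equally labeled brothers have been unified.

The well-formedness conditions are not stated in [18], which refers to a dissertation that we have not seen. All our results concern the following form of the conditions of [7]. The grammar specifies a name $\mathrm{PRED}\in FN$, a set $GF\subseteq FN$ of governable functions, and a set $gov(V)\subseteq GF$ for each value $V$.

**Definition 5** The conditions on a structure $\Phi$ are as follows.

* *Uniqueness*: if $pV,p\gamma\in\Phi$ with $V\in FV$ and $\gamma\in\Gamma$, then $\gamma=V$.
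* *Completeness*: if $p\,\mathrm{PRED}\,V\in\Phi$ and $F\in gov(V)$, then $pF\in\Phi$.
* *Coherency*: if $pF\in\Phi$ and $F\in GF$, then $p\,\mathrm{PRED}\,V\in\Phi$ for some $V$ with $F\in gov(V)$.

All values are atoms, so two occurrences of the same value always unify. Each condition is checked by an automaton of exponential size whose state at $p$ is $\{\gamma\mid p\gamma\in\Phi\}$.

**Definition 6** Fix a set of imposed conditions. A tree $t\in D(Gr)$ is *grammatical* if $\Phi(t)$ satisfies them. Let $W(G)$ be the set of grammatical trees and $L(G)$ the set of their yields. We say that $G$ is *structurally context-free* if $s(W(G))=s(D(Gr'))$ for some CFG $Gr'$.

The map $s$ is a relabeling and is injective on the regular set $D(Gr)$. Therefore **$G$ is structurally context-free iff $W(G)$ is regular.**

It is convenient to simplify the rules. A *path grammar* has a finite set $\Omega$ of symbols and named rules
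$$X\to(\gamma_1,Y_1)\cdots(\gamma_k,Y_k),\qquad k\ge0,\quad\gamma_i\in\Gamma\cup\{\varepsilon\}.$$
In its trees, the address of a node is the product of the edge labels $\gamma_i$ above it, and $\Phi(t)$ is the set of all addresses.

We convert $G$ to a path grammar of polynomial size. Each assignment $(\uparrow w):=V$ becomes a child reached by $wV$ and labeled by a symbol $\bot$, whose only rule is empty. Edges labeled by longer words are then subdivided using new symbols. C-trees correspond bijectively to the new trees with the same root label, and $\Phi$ is preserved. We identify corresponding trees.

A *layer from $X$* is a finite partial tree with root $X$ in which exactly the nodes of address $\varepsilon$ are expanded. Its nodes of address $\gamma$ are its *$\gamma$-exits*. An *entry* of a tree is its root or a node reached by an edge with a label in $\Gamma$. Every tree decomposes into layers, one for each entry.

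## 4 The Algorithm for Uniqueness

In this section only uniqueness is imposed. A *clash* is a pair $pV,p\gamma$ with $V\in FV$ and $\gamma\ne V$. A set of words without a clash is *consistent*. The algorithm has three steps.

**Step 1. Reduction to a table.** A *context* $C$ with hole $X\in NA$ is a c-tree from $S$ in which one node, labeled $X$, is left unexpanded. Let $p$ be the address of that node and $\Phi(C)$ the set of addresses of $C$. Put
$$\Psi(C)=\{w\mid pw\in\Phi(C)\}.$$
For a tree $t$ with root $X$ we have $\Phi(C[t])=\Phi(C)\cup p\,\Phi(t)$. A clash in this set either consists of two proper extensions of $p$ or lies in $\Phi(C)$. Hence $C[t]$ is grammatical iff both $\Phi(C)$ and $\Psi(C)\cup\Phi(t)$ are consistent.

Let $\mathcal X$ be the set of consistent structures $\Phi(t)$, where $t$ has root $X$. Let $\mathcal Y$ be the set of structures $\Psi(C)$, where $C$ has hole $X$ and $\Phi(C)$ is consistent. The table $T_X$ has rows indexed by $\mathcal X$ and columns indexed by $\mathcal Y$. Its entry at $(\Phi,\Psi)$ records whether $\Phi\cup\Psi$ is consistent.

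By the Myhill–Nerode theorem, $W(G)$ is regular iff every $T_X$ has finitely many distinct rows.

**Step 2. Thinning the table.** The sets $\mathcal X$ and $\mathcal Y$ need not be regular, so we pass to regular subsets. For a path grammar and a symbol $X$, define an automaton $\mathcal B_X$ as follows. Its states are the nonempty subsets of $\Omega$, and $\{X\}$ is initial. A pair $(P,\mu)$ is a transition if one layer from each $Y\in P$ can be chosen so that, for every $\gamma$, the labels of their $\gamma$-exits form the set $\mu(\gamma)$. Here $\mu(\gamma)$ is undefined when there is no $\gamma$-exit.

**Lemma 1**
(a) *Every structure accepted by $\mathcal B_X$ is $\Phi(t)$ for a tree $t$ with root $X$.*
(b) *If $t$ has root $X$ and $p\in\Phi(t)$, then $\mathcal B_X$ accepts some $\Phi'$ with $p\in\Phi'\subseteq\Phi(t)$.*
(c) *$\mathcal B_X$ can be constructed in exponential time.*

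*Proof.* (a) Let $\rho$ be an accepting run on $\Phi$. Starting from $X$, expand every entry of address $q$ and label $Y$ by the layer chosen for $Y$ in the transition at $q$. By induction on $|q|$, the labels of the entries of address $q$ form the set $\rho(q)$, and there are none if $q\notin\Phi$. The result is a finite tree with structure $\Phi$.

(b) Fix a node $x$ of address $p$. Whenever $t$ has entries of address $q$ and label $Y$, choose one as the representative of $(q,Y)$, preferring an entry on the path from the root to $x$. That path has at most one entry of each address.

Put $P(\varepsilon)=\{X\}$. Let $P(q\gamma)$ be the set of labels of the $\gamma$-exits in the layers of the representatives of $(q,Y)$, for $Y\in P(q)$. By induction, every $Y\in P(q)$ labels an entry of $t$ of address $q$. So $\Phi'=\{q\mid P(q)\ne\emptyset\}$ is contained in $\Phi(t)$, and $P$ is an accepting run on it.

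Each entry on the path to $x$, other than the root, is an exit of the layer of the preceding one. By induction along the path, $p\in\Phi'$.

(c) Consider the pairs $(Y,E)$ such that $E\subseteq\Gamma\times\Omega$ is the set of exits of some layer from $Y$. They are computed as a least fixed point over exponentially many candidates, accumulating the unions one child at a time. The transitions are obtained from these pairs by further unions. □

Let $\mathcal X'$ be the set of consistent structures accepted by $\mathcal B_X$. By Lemma 1, $\mathcal X'\subseteq\mathcal X$, and every member of $\mathcal X$ is a union of members of $\mathcal X'$.

To treat contexts, add a copy $\hat Y$ of each symbol $Y$. The rules for $\hat Y$ are the rules for $Y$ with exactly one child replaced by its copy. Add also the rule $\hat X\to(\diamond,\bot)$, where $\diamond$ is a new letter. The trees with root $\hat S$ represent the contexts $C$ with hole $X$. Their structures are the sets $\Phi(C)\cup\{p\diamond\}$, where $p$ is the address of the hole.

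Let $\mathcal Y'\subseteq\mathcal Y$ consist of the structures $\Psi(C)$ such that $\Phi(C)$ is consistent and $\mathcal B_{\hat S}$ accepts $\Phi(C)\cup\{p\diamond\}$.

Every member $\Psi(C)$ of $\mathcal Y$ is a union of members of $\mathcal Y'$. Indeed, let $w\in\Psi(C)$. Lemma 1 gives an accepted subset of $\Phi(C)\cup\{p\diamond\}$ that contains $pw$ and is the structure of a context $C'$. This subset contains a word ending in $\diamond$, which can only be $p\diamond$. So the hole of $C'$ also has address $p$, and $w\in\Psi(C')\subseteq\Psi(C)$.

Automata for $\mathcal X'$ and $\mathcal Y'$ can be built in exponential time. For $\mathcal X'$, intersect $\mathcal B_X$ with the automaton for uniqueness. For $\mathcal Y'$, do the same with $\mathcal B_{\hat S}$, ignoring $\diamond$ in the uniqueness test, and delete the transitions that occur in no accepting run. Then start the runs with any transition that has a $\diamond$-child, omitting that child.

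Let $T'_X$ be the restriction of $T_X$ to $\mathcal X'\times\mathcal Y'$.

**Lemma 2** *$T_X$ has finitely many distinct rows iff $T'_X$ does.*

*Proof.* The forward direction is immediate. For the converse, let $\Phi\in\mathcal X$ and $\Psi\in\mathcal Y$. Both are consistent, so a clash in $\Phi\cup\Psi$ takes one word from each. Hence $\Phi\cup\Psi$ is consistent iff $\Phi'\cup\Psi'$ is consistent for all $\Phi'\subseteq\Phi$ in $\mathcal X'$ and all $\Psi'\subseteq\Psi$ in $\mathcal Y'$. The row of $\Phi$ in $T_X$ is therefore determined by the set of rows that its subsets have in $T'_X$. □

**Step 3. Testing the thin table.** A *$d$-witness* is a triple $(\Phi_1,\Phi_2,\Psi)\in\mathcal X'\times\mathcal X'\times\mathcal Y'$ such that

* $\Phi_1$ and $\Phi_2$ contain the same words of length at most $d$, and
* $\Phi_1\cup\Psi$ is consistent, while $\Phi_2\cup\Psi$ is not.

**Lemma 3** *$T'_X$ has infinitely many distinct rows iff there is a $d$-witness for every $d$. This can be decided in exponential time.*

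*Proof.* If there is no $d$-witness, then the row of $\Phi$ is determined by its words of length at most $d$. So there are finitely many rows.

Conversely, if there are finitely many rows, then finitely many columns suffice to separate them. Let $d$ bound the heights of these columns. The two words of a clash have equal length, so the entries in these columns depend only on words of length at most $d$. Hence there is no $d$-witness.

For the decision procedure, build a product automaton of exponential size that reads $\Phi_1\cup\Phi_2\cup\Psi$. Its state at $p$ records which of the three sets contain $p$. It checks that $\Phi_1,\Phi_2\in\mathcal X'$, that $\Psi\in\mathcal Y'$, and that $\Phi_1\cup\Psi$ is consistent. With one more bit it guesses a path to a clash in $\Phi_2\cup\Psi$.

Call a state *balanced* if it records membership in both of $\Phi_1,\Phi_2$ or in neither. Let $R_0$ be the set of balanced states from which some run exists. Let $R_{d+1}$ be the set of balanced states having a transition with all its targets in $R_d$. By induction, $q\in R_d$ iff some run from $q$ is balanced down to depth $d$. Thus a $d$-witness exists iff $R_d$ contains an initial state.

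The sets $R_d$ decrease, and they are stationary as soon as two consecutive ones coincide. So their intersection is computable in exponential time. □

**Theorem 1** *If only uniqueness is imposed, then it is EXPTIME-complete to decide whether an FRLFG is structurally context-free.*

*Proof.* Steps 1–3 give the upper bound. For the lower bound we use Fact 3. Take top-down automata with disjoint state sets and initial states $Q_1,\ldots,Q_k$. Their states become nonterminals, and their transitions $Q\to f(Q',Q'')$ and $Q\to c$ become the rules
$$Q\to(\bullet,(\uparrow \mathrm{LAB}):=f)\,(Q',(\uparrow \mathrm L):=\downarrow)\,(Q'',(\uparrow \mathrm R):=\downarrow),$$
$$Q\to(\bullet,(\uparrow \mathrm{LAB}):=c).$$
Add the rules
$$Y\to(\bullet,(\uparrow \mathrm{LAB}):=1)\,(Y,(\uparrow \mathrm L):=\downarrow),\qquad Y\to(\bullet,(\uparrow \mathrm{LAB}):=0).$$
The only rule for $S$ has a first child $(\bullet,(\uparrow \mathrm I):=1)$, then the children $(Q_i,(\uparrow \mathrm T):=\downarrow)$ for $1\le i\le k$, and finally two children $(Y,(\uparrow \mathrm K):=\downarrow)$.

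Two different binary trees have different labels at some common position. So a c-tree is grammatical iff its $k$ runs read the same tree and its two $Y$-subtrees have equal height. If the automata accept no common tree, then $W(G)$ is empty, hence regular. Otherwise the $Y$-trees are pairwise distinguished by contexts, and $W(G)$ is not regular. Since EXPTIME is closed under complement, the theorem follows. □

## 5 The Emptiness Problem

Thinning discards words, which may destroy completeness or coherency. Under these conditions, the number of nodes sharing an address matters. We first show that emptiness can still be decided.

**Lemma 4** *Given a path grammar, a symbol $S$ and an automaton $\mathcal A$, it is decidable in ACK whether $\mathcal A$ accepts $\Phi(t)$ for some tree $t$ with root $S$.*

*Proof.* Let $n=|\Omega|$, and let $Q$ be the state set of $\mathcal A$. A *forest of type* $v\in\mathbb N^\Omega$ consists of $v(X)$ trees with root $X$, for each $X$. Its structure is the union of their structures. A family of layers has a type in the same sense.

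Write $v\sqsubseteq v'$ if $v\le v'$ and the two vectors have the same support. Write $(q,v)\sqsubseteq(q',v')$ if in addition $q=q'$.

Put $U_{-1}=\emptyset$. For $h\ge0$, let $U_h$ consist of the pairs $(q,v)$, with $v\ne0$, such that some forest of type $v$ has a structure of height at most $h$ admitting a run from $q$. Clearly $U_{h-1}\subseteq U_h$. Duplicating a tree does not change the structure of a forest, so $U_h$ is upward closed for $\sqsubseteq$.

Cutting off the top layers gives the following recursion.

$(*)$ We have $(q,v)\in U_h$ iff there are a transition $(q,\mu)$ and a family of layers of type $v\neq0$ with this property. If $w_\gamma$ counts the $\gamma$-exits of the family by label, then $(\mu(\gamma),w_\gamma)\in U_{h-1}$ for $\gamma\in\operatorname{dom}\mu$, and $w_\gamma=0$ for all other $\gamma$.

In particular, the chain is stationary as soon as $U_h=U_{h-1}$.

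We claim that every minimal element $(q,v)$ of $U_h$ satisfies $\|v\|_1\le b_h$, where $b_{-1}=0$ and $b_h=n+|\Gamma|\,b_{h-1}$. Take a family as in $(*)$. For each $\gamma\in\operatorname{dom}\mu$, choose a minimal element $(\mu(\gamma),m_\gamma)$ of $U_{h-1}$ with $m_\gamma\sqsubseteq w_\gamma$. For each $Y$, mark $m_\gamma(Y)$ of the $\gamma$-exits labeled $Y$.

Keep the layers that contain a marked exit, together with one layer for each symbol in the support of $v$. By induction at most $b_h$ layers are kept, and their type $v'$ satisfies $v'\sqsubseteq v$. Their exit vectors satisfy $m_\gamma\le w'_\gamma\le w_\gamma$, and hence $m_\gamma\sqsubseteq w'_\gamma$. So $(q,v')\in U_h$ by $(*)$, and $v'=v$ by minimality. This proves the claim.

As long as $U_h\ne U_{h-1}$, choose a minimal element $x_h$ of $U_h$ outside $U_{h-1}$. One exists because $U_{h-1}$ is upward closed. For the same reason the sequence $x_0,x_1,\ldots$ is bad. It lies in a disjoint union of $|Q|2^n$ copies of $\mathbb N^n$, indexed by state and support. Moreover,
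$$b_h\le n(|\Gamma|+1)^h<2^{(h+m)^2},$$
where $m$ is the input size. By Fact 1, the chain is stationary from an index $H$ that has an Ackermannian bound in $m$.

So if a suitable tree exists, there is one whose structure $\Phi$ has height at most $H$. Take a smallest tree with root $S$ and structure $\Phi$. For a node $x$, let $\Phi_x$ be the set of addresses occurring in its subtree.

No two nodes on one branch agree in label, address and $\Phi_x$, since otherwise the lower subtree could replace the upper one. Down a branch the address can only grow and $\Phi_x$ can only shrink. Hence a branch has at most $n(H+|\Phi|)$ nodes, where $|\Phi|\le(|\Gamma|+1)^H$. The size of the tree is thus elementary in $H$ and $m$, and exhaustive search lies in ACK. □

Next we construct a grammar $G(M)$ from a lossy counter machine $M$ with a set of final states. We assume that completeness or coherency is imposed.

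The function names are $\mathrm{NX}$, $\mathrm I$, $\mathrm{PRED}$, $\mathrm{OBJ}$, and names $\mathrm Z_j,\mathrm D_j$ for each counter $j$. The values are $1$ and $V$. We put $GF=gov(V)=\{\mathrm{OBJ}\}$ and $gov(1)=\emptyset$. For each name $z$ of the form $\mathrm Z_j$ or $\mathrm D_j$, consider the two assignments
$$(\uparrow z\ \mathrm{OBJ}):=1\qquad\text{and}\qquad(\uparrow z\ \mathrm{PRED}):=V.$$
If coherency is imposed, call the first $demand(z)$ and the second $supply(z)$. Otherwise exchange the two names. Let $idle$ be $(\uparrow\mathrm I):=1$, and let $next$ be $(\uparrow\mathrm{NX}):=\downarrow$.

The nonterminals are $[p]$ for each state $p$, and $A_j,C_j$ for each counter $j$. The start symbol is $[q_0]$. The rules are as follows.

1. For each instruction $(p,op,q)$, there is a rule $[p]\to(\bullet,E)\,([q],next)\,\alpha\,\beta$, where
   * $E$ is $demand(\mathrm D_j)$ if $op$ is dec $j$, and $idle$ otherwise;
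   * $\alpha$ is $(C_j,next)$ if $op$ is inc $j$, and empty otherwise;
   * $\beta$ lists $(A_i,\uparrow:=\downarrow)$ for every counter $i$, omitting $i=j$ if $op$ is zero $j$.
2. For each final state $p$, there is a rule $[p]\to(\bullet,idle)$.
3. For each $j$, there are rules $A_j\to(\bullet,supply(\mathrm Z_j))$ and $A_j\to(\bullet,idle)$.
4. For each $j$, there are three rules:
   * *stay*: $C_j\to(\bullet,demand(\mathrm Z_j))\,(C_j,next)$;
   * *pay*: $C_j\to(\bullet,supply(\mathrm D_j))$;
   * *drop*: $C_j\to(\bullet,idle)$.

A nonterminal node of address $\mathrm{NX}^i$ is said to be at *time* $i$. A complete c-tree has a spine $[p_0],\ldots,[p_\ell]$ at times $0,\ldots,\ell$. Each increment of $j$ starts a chain of $C_j$-nodes, which we call a *token*. Let $u_i(j)$ be the number of $C_j$-nodes at time $i$.

Uniqueness holds in every c-tree of $G(M)$, and the other two conditions concern only the addresses $\mathrm{NX}^iz$. If exactly one of them is imposed, a tree is grammatical iff every demand is met by a supply of the same name at the same time. If both are imposed, every supply must also be demanded.

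**Lemma 5**
(a) *In a grammatical tree, $(p_i,u_i)_{i\le\ell}$ is a run of $M$ ending in a final state. No $C_j$-node stays at time $\ell$ or at a time when the instruction is zero $j$.*
(b) *Every thrifty run ending in a final state arises in this way from a grammatical tree in which exactly one node pays at each decrement.*

*Proof.* (a) We have $u_0=0$. The number $u_{i+1}(j)$ counts the $C_j$-nodes that stay at time $i$, plus one if the instruction is inc $j$. If the instruction is dec $j$, its demand must be met, so some $C_j$-node pays. If it is zero $j$, or if $i=\ell$, then nothing supplies $\mathrm Z_j$, so no $C_j$-node stays. These facts give the inequalities of Definition 2.

(b) Follow the instructions of the run. At dec $j$ let one $C_j$-node pay, at zero $j$ let all $C_j$-nodes drop, and at time $\ell$ let all token nodes drop. Let all the others stay. Let $A_j$ supply $\mathrm Z_j$ exactly when some $C_j$-node stays at that time. Then the counts are those of the run, every demand is met, and every supply is demanded. □

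**Theorem 2** *Suppose that completeness or coherency is imposed, with or without the other conditions. Then the following hold for FRLFGs $G$.*

1. *It is ACK-complete to decide whether $L(G)$ is empty.*
2. *The length of a shortest sentence of a nonempty $L(G)$ has no primitive recursive bound in the size of $G$.*
3. *Given also a CFG $Gr'$, it is decidable whether $s(W(G))=s(D(Gr'))$.*

*Proof.* 1. Lemma 4, applied to the automaton for the imposed conditions, gives the upper bound. By Lemma 5, $L(G(M))$ is nonempty iff $M$ can reach a final state. Fact 2 gives the lower bound.

2. Every rule of $G(M)$ produces a terminal, so the length of a sentence bounds the size of its c-tree. A primitive recursive bound would make emptiness of $L(G(M))$ primitive recursive.

3. First check the inclusion $s(D(Gr'))\subseteq s(D(Gr))$ between regular sets. Let $R$ be the regular set of trees in $D(Gr)$ whose skeletons lie in $s(D(Gr'))$. Since $s$ is injective on $D(Gr)$, it remains to check that $W(G)=R$.

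Pairing symbols with the states of a tree automaton gives path grammars for $R$ and for $D(Gr)-R$. By Lemma 4 we can test that the first has no tree violating the imposed conditions, and that the second has no tree satisfying them. □

## 6 Undecidability

We now make the tokens of $G(M)$ short-lived exactly when the counters are bounded.

Given $M$ with counters $1,\ldots,k$, where $k\geq1$, construct a machine $M'$ with an additional counter $0$. After each instruction of $M$, the machine $M'$ performs a *flush*. This consists of the following operations, for $j=1,\ldots,k$ in turn.

1. Repeat (dec $j$; inc $0$) any number of times, then execute zero $j$.
2. Repeat (dec $0$; inc $j$) any number of times, then execute zero $0$.

All states of $M'$ are final.

**Lemma 6** *$W(G(M'))$ is regular iff $M$ is bounded.*

*Proof.* **Case 1.** Suppose that the counters of $M$ never exceed $b$.

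Counter $0$ is empty before and after each flush, and a completed flush can only preserve or lower the other counters. Such a loss can be absorbed into the preceding step of $M$. So every flush of $M'$ starts with counter values that are reachable in $M$.

It follows that each loop is repeated at most $b$ times. An instruction of $M$ together with its flush takes at most $r=k(4b+2)+1$ steps, and the flush tests every counter for zero. Any $2r$ consecutive steps contain a whole flush. By Lemma 5(a), every token in a grammatical tree has at most $2r+1$ nodes.

Consider the c-trees in which all tokens are this short. A spine node together with its side subtrees is then one of finitely many letters, and the tree is a word in these letters. The demands and supplies at time $i$ are determined by the letters at positions $i-2r-1,\ldots,i$. A finite automaton reading the spine can therefore check grammaticality, and $W(G(M'))$ is regular.

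**Case 2.** Suppose that $M$ is unbounded, and let $m\ge1$.

Some thrifty run of $M$ ends with a counter $j$ of value at least $m$. Let $M'$ imitate this run, repeating every loop of every flush until its source counter is empty. This is a thrifty run of $M'$. Take the grammatical tree given by Lemma 5(b).

In the last flush, the loop that empties $j$ performs at least $m$ decrements of $j$ and no increment of $j$. The token that pays for the last of these decrements was already present when the loop began, so it has at least $m$ nodes. It is also the only supplier of $\mathrm D_j$ at that time. Replacing it by a shorter token leaves a demand unmet.

Thus grammatical trees contain arbitrarily long chains that cannot be shortened. By the pumping lemma, $W(G(M'))$ is not regular. □

**Theorem 3** *Suppose that completeness or coherency is imposed, with or without the other conditions. Then structural context-freeness of FRLFGs is $\Sigma^0_1$-complete, and hence undecidable. For structurally context-free $G$, the size of a smallest CFG $Gr'$ with $s(D(Gr'))=s(W(G))$ has no computable bound in the size of $G$.*

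*Proof.* Lemma 6 and Fact 2 give hardness. The problem is in $\Sigma^0_1$, since we can enumerate all CFGs and test each by Theorem 2(3). A computable size bound would make this search finite and so decide the problem. □

## 7 Conclusion

In this paper, we classified structural context-freeness of FRLFGs with reversible underlying grammars, for every nonempty choice among the conditions of Definition 5. With uniqueness alone it is EXPTIME-complete. Either of the other conditions lets the grammar simulate a lossy counter machine, and the problem becomes undecidable. In that case, a learner who is shown only grammatical sentences may receive no example of primitive recursive size.

The decidability in Theorem 2 depends on values being atoms. Suppose that two PRED assignments at one address never unify, as with the semantic forms of [7]. Impose all three conditions and delete the *drop* rules from $G(M)$. Then exactly one token ends at each decrement and none ends elsewhere, so the simulation is free of losses and emptiness is undecidable.

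It remains open whether Theorem 1 extends to assignments that let two addresses share one substructure.
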